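\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\xin}{x_{\mathrm{in}}}
\newcommand{\xout}{x_{\mathrm{out}}}

\title{\sffamily\bfseries Minimax Dual Control of Scalar Positive Systems:\\ The Price of Many Unknown Input Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bencherki, Meijer and Rantzer recently determined the minimax cost and $\ell_1$-gain of a scalar positive system whose input has an unknown sign. We ask what happens when the same control authority is divided equally among $m$ actuators, each with its own unknown sign. For every fixed unstable pole $a>1$, the optimal gain over all causal randomized policies is $\exp((c+o(1))\sqrt m)$. The constant $c=c(a)>0$ is characterized by a disturbance-free coin weighing problem and is bounded explicitly. We also find the exponent of the optimal cost: for a disturbance penalty $\exp(\lambda\sqrt m)$ with $\lambda>c$, the cost from a unit initial state is $\exp((\lambda-\sqrt{\lambda^2-c^2}+o(1))\sqrt m)$. If the signs belong to a known list of $N$ patterns, the gain is at most $O(m^2)\exp\sqrt{2\ln a\ln N}$, and nearly orthogonal lists attain this bound up to a polynomial factor in $m$. With no such list, policies that only randomize among extreme inputs have gain $\exp(\Omega(m/\ln m))$. For $0<a\le1$, in contrast, the optimal gain is of order $1/(1-a+m^{-1/2})$.
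\end{abstract}

\section{Introduction}
A controller for an uncertain unstable plant must gather information while the state grows. Dual control, which originates with Feldbaum~\cite{Feldbaum}, treats the gathering and the use of this information as one optimization problem. In the minimax version~\cite{Didinsky,Rantzer21}, an adversary selects both the plant and the disturbance. The least achievable disturbance gain then measures how costly the uncertainty is.

This gain is known in few cases. Megretski and Rantzer~\cite{Megretski} and Vinnicombe~\cite{Vinnicombe} bounded the $\ell_2$-gain for first order plants. Rantzer used randomized inputs to solve a Bellman equation for fully actuated plants~\cite{Rantzer25} and a Bellman inequality for single input plants~\cite{Rantzer26}. Ho~\cite{Ho} found the exact peak gain for a scalar plant with an unknown pole. For large systems, the established scaling is exponential. Chen and Hazan~\cite{ChenHazan} proved a lower bound $2^{\Omega(d)}$ for black-box control in state dimension $d$, and Chen, Ghai, Hazan and Megretski~\cite{CGHM} obtained $\ell_2$-gain $2^{\tilde O(d)}$ for fully actuated plants. Both results concern continuous families of models.

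Positive systems are often easier to control at scale. Their minimax adaptive control was formulated in~\cite{BR}. Bencherki, Meijer and Rantzer~\cite{BMR} then treated a scalar positive plant with pole $a$ and one actuator of unknown sign, and obtained the optimal $\ell_1$-gain $1+2a$ for $a\ge\frac12$.

We split that actuator into $m$ equal parts, any of which may be wired backwards. If the wiring is known, the split changes nothing. If it is unknown, testing the actuators one at a time lets an unstable state grow exponentially in $m$, yet without disturbances a single measurement can reveal every sign. We show that the optimal gain lies between these extremes: its logarithm is asymptotic to a constant times $\sqrt m$. We are not aware of earlier work on this question.

The proofs borrow from other fields. Finding a binary vector from linear measurements is the coin weighing problem of Erd\H os and R\'enyi~\cite{ER}, which we use with a different cost. Our controller checks its data with random linear combinations, as in Freivalds' test~\cite{Freivalds}, and repeats corrupted exchanges, as in Schulman's interactive coding~\cite{Schulman}. The view of an unstable state as a carrier of digits is familiar from control over communication channels~\cite{Sahai}.

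\subsection{Contributions}
The results below concern a scalar state, a known pole, and actuators of equal, exactly known magnitude.
\begin{itemize}
\item[\textit{(C1).}] For fixed $a>1$ and $m\to\infty$, we determine the leading term of the logarithm of the optimal gain, and the corresponding tradeoff between gain and cost. Both depend on one constant, for which we give a variational formula and explicit bounds, but no closed form.
\item[\textit{(C2).}] For $0<a\le1$, we determine the optimal gain up to an absolute constant factor.
\item[\textit{(C3).}] For $a>1$ and any list of $N$ sign patterns, we give an explicit policy with gain $O(m^2)\exp\sqrt{2\ln a\ln N}$. Nearly orthogonal lists show that the constant $2$ is sharp.
\item[\textit{(C4).}] For $a>1$, we show that feedback gains on a uniform grid need $\Omega(\sqrt m)$ bits of resolution to reach the order in (C1). In particular, extreme inputs do not suffice.
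\end{itemize}

\subsection{Organization}
Section~\ref{sec:prelim} reviews the single actuator case. Section~\ref{sec:frame} states the control problem and the weighing problem. Section~\ref{sec:main} contains the main results and the policy, Section~\ref{sec:limits} treats lists of patterns and coarse inputs, and Section~\ref{sec:concl} concludes. Auxiliary lemmas and the main proofs are in Appendices~\ref{app:aux} and~\ref{app:main}.

\section{Preliminaries and previous work}\label{sec:prelim}
\subsection{Notation}
Logarithms are natural, and $\mathsf H(p)=-p\ln p-(1-p)\ln(1-p)$. The all-ones vector is $\mathbf 1$, and $\odot$ is the entrywise product. A \emph{query} is a vector $q$ of integers. Its \emph{answer} under a sign vector $\sigma$ is $\sigma^\top q$, and its \emph{length} is
\[
\ell(q)=\ln(1+\|q\|_1).
\]
A query has at most $e^{\ell(q)}$ possible answers, since all of them have the same parity. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $a$.

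\subsection{Minimax dual control with one unknown sign}
The scalar plant of~\cite{BMR}, with the input rescaled, is
\[
x_{t+1}=ax_t+\sigma u_t+w_t,\qquad |u_t|\le ax_t,\qquad \sigma\in\{\pm1\},
\]
with payoff $\E\sum_t(x_t-\gamma|w_t|)$. For $a\ge\frac12$, that paper finds that the game is finite exactly when $\gamma\ge1+2a$, with value $(1+a)x_0$. Its policy explores by randomizing between $u_t=\pm ax_t$. The derivation uses a Bellman recursion with one accumulated residual per model. With $m$ signs this would require $2^m$ residuals, so we work with the original game instead.

\subsection{Motivation and challenges}
\begin{example}[Two easy cases]\label{ex:easy}
With one actuator, the periodic law $u_t=(-1)^tax_t$ makes the closed-loop factor alternate between $0$ and $2a$. It has gain $1+2a$ although it never estimates the sign. This is an instance of simultaneous stabilization by periodic feedback~\cite{KPT}.

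With $m$ actuators and no disturbance, take $u_0=\varepsilon x_0(2^{-1},\dots,2^{-m})^\top$ with $x_0>0$ and $\varepsilon>0$ small. Then $x_1=ax_0+\sigma^\top u_0$ determines $\sigma\in\{\pm1\}^m$, and the next input can enforce $x_2=0$. The cost is at most $(1+a+\varepsilon)x_0$ for every $m$.
\end{example}

The difficulty thus comes from many signs and disturbances together. A heuristic count suggests the answer. Against disturbances of size $\zeta$, a state $x$ carries about $y=\ln(x/\zeta)$ nats. If the state grows by a factor $g$, then $y$ increases by $\ln g$ and $y^2/2$ increases by about $y\ln g$. Each nat learned therefore adds about $\ln g$ to $y^2/2$, and learning $m$ signs should end with $y$ of order $\sqrt m$. A proof must address two issues.
\begin{itemize}
\item[\textit{(1)}] Partial knowledge already reduces $g$, so it matters what is learned first.
\item[\textit{(2)}] There is no known disturbance level $\zeta$. The adversary sees each input and can corrupt the finest digits of the response at very little cost.
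\end{itemize}

\section{Framework for many unknown signs}\label{sec:frame}
\subsection{Minimax dual control with a divided actuator}
\begin{problem}\label{pb:control}
Given $a>0$, $\gamma\ge0$ and a nonempty set $\Sigma\subseteq\{\pm1\}^m$, determine
\[
\begin{aligned}
J_\gamma(x_0)={}&\inf_\mu\ \sup_{\sigma\in\Sigma,\;w,\;T}\ \E\sum_{t=0}^T\bigl(x_t-\gamma|w_t|\bigr)\\
&\mathrm{s.t.}\quad x_{t+1}=ax_t+\sigma^\top u_t+w_t\ge0,\qquad \|u_t\|_\infty\le\tfrac amx_t,
\end{aligned}
\]
and the optimal gain $\gamma_\star=\inf\{\gamma:J_\gamma(1)<\infty\}$.
\end{problem}
The policy $\mu$ computes $u_t\in\mathbb R^m$ from $x_0,\dots,x_t$ and a random seed. The adversary knows $\mu$ and fixes $\sigma$, $T$ and a disturbance strategy before the seed is drawn. The disturbance $w_t$ may be any integrable function of $x_0,u_0,\dots,x_t,u_t$, so it can react to the realized input. All maps are measurable. Unless stated otherwise, $\Sigma=\{\pm1\}^m$.

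Problem~\ref{pb:control} is an instance of the general problem in~\cite{BMR}, and $m=1$ is the case solved there. Writing $u_t=\frac amx_tk_t$ with a \emph{feedback vector} $k_t\in[-1,1]^m$ gives
\begin{equation}\label{eq:loop}
x_{t+1}=f(k_t)x_t+w_t,\qquad f(k)=a\Bigl(1+\frac{\sigma^\top k}m\Bigr)\in[0,2a].
\end{equation}

\subsection{A disturbance-free weighing problem}
Let $a>1$. For a nonempty set $S\subseteq\{\pm1\}^n$, define
\begin{equation}\label{eq:g}
g(S)=\max\Bigl\{1,\ \min_{k\in[-1,1]^n}\max_{\sigma\in S}a\Bigl(1+\frac{\sigma^\top k}n\Bigr)\Bigr\}\in[1,a].
\end{equation}
This is the best growth factor that one feedback vector guarantees on $S$, truncated below at one.

A \emph{weighing scheme} on $n$ signs is a finite deterministic decision tree that asks queries $q_0,q_1,\ldots\in\Z^n$ and stops when the answers determine $\sigma$. Let $S_i$ be the set of sign vectors consistent with the answers received before $q_i$. The \emph{cost} of the scheme at $\sigma$ is $\sum_i\ell(q_i)\ln g(S_i)$.

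\begin{problem}\label{pb:weigh}
Determine $\Psi_n$, the infimum over weighing schemes of the mean cost for $\sigma$ uniform on $\{\pm1\}^n$, and
\[
\psi(a)=\inf_{n\ge1}\frac{\Psi_n}n .
\]
\end{problem}
Problem~\ref{pb:weigh} has no state and no adversary. It charges each digit of information according to the growth that the controller cannot yet prevent.

\section{Optimal gain and cost}\label{sec:main}
\subsection{Case $a>1$}
\begin{theorem}\label{thm:main}
Fix $a>1$, let $\Sigma=\{\pm1\}^m$, and put $c=\sqrt{2\psi(a)}$.
\begin{itemize}
\item[\textit{(i)}] The optimal gain satisfies
\[
\lim_{m\to\infty}\frac{\ln\gamma_\star}{\sqrt m}=c .
\]
\item[\textit{(ii)}] If $\lambda>c$ is fixed and $\gamma=e^{\lambda\sqrt m}$, then
\[
\lim_{m\to\infty}\frac{\ln J_\gamma(1)}{\sqrt m}=\lambda-\sqrt{\lambda^2-c^2}.
\]
\item[\textit{(iii)}] The weighing constant satisfies
\[
\int_1^a\Bigl(\ln2-\mathsf H\Bigl(\frac\theta{2a}\Bigr)\Bigr)\frac{d\theta}\theta\ \le\ \psi(a)\ \le\ \Bigl(\ln a-1+\frac1a\Bigr)\ln2 .
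\]
In particular $0<c<\infty$, and $c^2-2\ln2\,\ln a$ stays bounded as $a\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendices~\ref{app:lower}--\ref{app:finish}.\end{proof}

\begin{remark}
In the range covered by (ii), the two limits combine into
\[
(\ln\gamma)^2=(\ln\gamma_\star)^2+\Bigl(\ln\frac\gamma{J_\gamma(1)}\Bigr)^2+o(m).
\]
With one actuator and $a>1$, the value in~\cite{BMR} does not depend on $\gamma\ge\gamma_\star$. With many actuators the dependence is strong. For example, raising the gain exponent from $c$ to $\frac54c$ lowers the cost exponent from nearly $c$ to $\frac12c$.
\end{remark}

\subsection{Case $0<a\le1$}
\begin{theorem}\label{thm:stable}
For $0<a\le1$, $m\ge1$ and $\Sigma=\{\pm1\}^m$,
\[
\frac1{1-a+m^{-1/2}}\le\gamma_\star\le\frac{65}{1-a+m^{-1/2}} .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:stable}.\end{proof}
As $m$ grows, the optimal gain is therefore bounded for $a<1$, of order $\sqrt m$ for $a=1$, and exponential in $\sqrt m$ for $a>1$.

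\subsection{Realization of the policy}\label{sec:policy}
Let $a>1$. The first ingredient is that one time step can answer many queries while applying almost any desired feedback.

\begin{lemma}[Reading a batch of queries]\label{lem:read}
Let $k\in[-1,1]^m$, and let $q_1,\dots,q_s\in\Z^m$ have total length at most $y$. There are a feedback vector $k'\in[-1,1]^m$ and a decoder, neither depending on $\sigma$, with the following properties. First, $f(k')\le f(k)+3a/m$. Second, if $k_t=k'$, the decoder recovers $\sigma^\top q_1,\dots,\sigma^\top q_s$ from $(x_t,x_{t+1})$ unless
\begin{equation}\label{eq:misread}
x_t\le2m^2e^y|w_t| .
\end{equation}
\end{lemma}
\begin{proof}
Put $b_i=1+\|q_i\|_1$, $p_i=b_1\cdots b_{i-1}$ and $P=b_1\cdots b_s\le e^y$. Then $\sum_ip_i\|q_i\|_1=P-1$. Let $\kappa$ be $(m-1)k$ rounded entrywise toward zero, and set
\[
v=P\kappa+\sum_ip_iq_i,\qquad k'=\frac v{mP}.
\]
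We have $\|k'\|_\infty\le1$ and $\|k'-k\|_\infty\le3/m$, which gives the first property. Next,
\[
x_{t+1}-ax_t=\frac{ax_t}{m^2P}\,\sigma^\top v+w_t ,
\]
so rounding recovers the integer $\sigma^\top v$ when~\eqref{eq:misread} fails. Write $\sigma^\top q_i=2d_i-\|q_i\|_1$ with $d_i\in\{0,\dots,b_i-1\}$. Since $\sigma^\top\kappa$ and $\mathbf1^\top\kappa$ have the same parity,
\[
\tfrac12\bigl(\sigma^\top v-P\,\mathbf1^\top\kappa+P-1\bigr)\equiv\sum_ip_id_i\pmod P .
\]
The sum on the right lies in $\{0,\dots,P-1\}$, and its mixed-radix digits are the $d_i$.
\end{proof}

We call this \emph{reading the batch around $k$}. Empty batches are allowed.

Now fix $\alpha>0$ and $\beta>\sqrt{\alpha^2+c^2}$. Choose $\psi'>\psi(a)$ with $\alpha^2+2\psi'<\beta^2$. Choose a scheme $\mathcal T$ on some number $n$ of signs, with nonzero queries and mean cost below $n\psi'$. These objects stay fixed as $m$ grows. Put
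\[
y_-=\alpha\sqrt m,\qquad y_+=\beta\sqrt m,\qquad R=\lceil\ln m\rceil,\qquad M=R^2,\qquad Q=\lfloor e^{y_-/2}\rfloor .
\]
Divide the actuators into $\lceil m/n\rceil$ blocks of size $n$, with sign vectors $\sigma^{(j)}$. The last block is padded with fictitious signs $+1$, whose contribution to any answer is added by the controller.

The policy runs in \emph{epochs} and forgets everything between them. An epoch begins with the \emph{level} $y=y_-$, an empty \emph{record} of queries and reported answers, and independent uniform \emph{masks} $\epsilon^{(j)}\in\{\pm1\}^n$. Block $j$ runs $\mathcal T$ on $\epsilon^{(j)}\odot\sigma^{(j)}$. That is, a query $q$ of $\mathcal T$ is put to that block as $\epsilon^{(j)}\odot q$. Let $S^{(j)}\subseteq\{\pm1\}^n$ be the set of patterns for block $j$ that agree with the record. The block is \emph{finished} when this set is a singleton. The epoch repeats the following \emph{round} of $M+2R$ time steps.

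\begin{enumerate}
\item \emph{Select.} Order the unfinished blocks by decreasing $g(S^{(j)})$. In this order, place the next query of each block into a batch, opening a new batch when the total length would exceed $y$. Stop when the blocks run out or more than $M$ batches would be needed. Let $G$ be the largest $g(S^{(j)})$ among the unfinished blocks left out, or $G=1$ if there are none.
\item \emph{Read.} Let $k$ consist of the minimizers in~\eqref{eq:g} for the sets $S^{(j)}$, with fictitious coordinates dropped. Spend $M$ steps reading the batches around $k$.
\item \emph{Test.} Test the record, and then separately the list of new answers. To test a list of pairs $(q_i,r_i)$, repeat the following $R$ times. Draw independent uniform $h_i\in\{1,\dots,Q\}$, read the single query $\sum_ih_iq_i$ around $0$, and compare the result with $\sum_ih_ir_i$. The list passes if all $R$ comparisons agree.
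\item \emph{Update.} The round \emph{succeeds} if both lists pass and the new answers leave every $S^{(j)}$ nonempty. In that case, append them to the record and increase $y$ by
\[
\Delta=M\ln G+3R\ln(2a).
\]
Otherwise the round \emph{fails}: discard the new answers and decrease $y$ by $M$.
\end{enumerate}
The rounds stop if the record did not pass, if $x_{t+1}>3ax_t$ at some step of the round, if $y\notin[y_-,y_+]$, or if all blocks are finished. One further step closes the epoch. It uses $k_t=-\hat\sigma$ if the record determines a pattern $\hat\sigma$, and $k_t=0$ otherwise.

\begin{proposition}\label{prop:upper}
For all sufficiently large $m$, this policy satisfies
\[
\E\sum_{t=0}^Tx_t\le e^{O(\ln^2m)}\Bigl(e^{(\beta-\alpha)\sqrt m}\,x_0+e^{\beta\sqrt m}\,\E\sum_{t=0}^T|w_t|\Bigr)
\]
for every $x_0\ge0$, $\sigma$, $T$ and admissible $w$. The implied constant depends only on $a,\alpha,\beta,\psi'$ and $\mathcal T$.
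\end{proposition}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\section{Fundamental limitations for other model sets and inputs}\label{sec:limits}
Suppose that the wiring is known to be one of $N$ patterns. If they are nearly orthogonal, partial knowledge hardly slows the growth, and the exponent becomes explicit.

\begin{theorem}\label{thm:list}
For every $a>1$ there is a constant $C$ such that the following hold for all $m$ and all $\Sigma\subseteq\{\pm1\}^m$ with $N\ge2$ elements.
\begin{itemize}
\item[\textit{(i)}] $\gamma_\star\le Cm^2\exp\sqrt{2\ln a\ln N}$.
\item[\textit{(ii)}] If $\sigma^\top\sigma'\le m/\ln N$ for all distinct $\sigma,\sigma'\in\Sigma$, then $\gamma_\star\ge C^{-1}m^{-2}\exp\sqrt{2\ln a\ln N}$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:list}.\end{proof}

\begin{remark}
Let $N\ge3$ and $m=\lceil6\ln^3N\rceil$. By Hoeffding's inequality~\cite{Hoeffding}, $N$ independent uniform patterns satisfy the hypothesis of (ii) with probability at least $1-1/N$. For such lists, Theorem~\ref{thm:list} determines $\gamma_\star$ up to a power of $\ln N$.
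\end{remark}

The policy behind (i) is simple. Let $H$ be the least even integer with $H\ge8+\sqrt{2\ln N/\ln a}$, and let $\eta=1/(2a^2H)$. At each even time $t$, choose
\[
\hat\sigma_t\in\arg\min_{\sigma'\in\Sigma}z_t^{(\sigma')},\qquad z_t^{(\sigma')}=\sum_{s=\max\{0,t-H\}}^{t-1}|x_{s+1}-ax_s-\sigma'^\top u_s| ,
\]
and apply
\begin{equation}\label{eq:ce}
k_t=-(1-\eta)\hat\sigma_t+\eta\xi_t,\qquad k_{t+1}=(1-\eta)\hat\sigma_t+\eta\xi_{t+1},
\end{equation}
where the $\xi_s$ are independent and uniform on $[-1,1]^m$. This is the residual-based selection of~\cite{BR,BMR} on a finite window, combined with a dither and the alternation of Example~\ref{ex:easy}.

Both of our policies for $a>1$ use finely graded inputs. The next result shows that this is necessary.

\begin{theorem}\label{thm:coarse}
Let $a>1$, $\Sigma=\{\pm1\}^m$, and let $L\ge1$ be an integer. Restrict Problem~\ref{pb:control} to randomized policies with $Lk_t\in\Z^m$ for all $t$. If the restricted value at $x_0=1$ is finite, then
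\[
\gamma\ge\frac12\Bigl(\frac{1+a}2\Bigr)^T,\qquad T=\Bigl\lfloor\frac{(a-1)^2\,m}{8a^2\ln(2mL+1)}\Bigr\rfloor .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:coarse}.\end{proof}

The case $L=1$ covers every certainty equivalence law $k_t=-\hat\sigma_t$, whatever the estimator, and every randomization among extreme inputs. All such policies have gain $\exp(\Omega(m/\ln m))$. More generally, gain $\exp(O(\sqrt m))$ requires $\ln L=\Omega(\sqrt m)$.

\section{Conclusion and future work}\label{sec:concl}
For an unstable scalar positive plant, $m$ equal actuators of unknown sign have optimal $\ell_1$-gain $\exp((c+o(1))\sqrt m)$. The square root appears because a growing state makes each measurement more informative than the last. One weighing constant determines both this exponent and the tradeoff between gain and cost. The following questions remain open.
\begin{itemize}
\item[\textit{(1)}] Does $\psi(a)$ have a closed form?
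\item[\textit{(2)}] Can deterministic policies attain the same constant $c$?
\item[\textit{(3)}] Our policies rely on exactly known actuator magnitudes. How does the exponent depend on a tolerance in these magnitudes?
\end{itemize}

\appendix
\section{Auxiliary lemmata}\label{app:aux}
\begin{lemma}\label{lem:scale}
If $J_\gamma(1)<\infty$, then $1\le J_\gamma(1)\le\gamma$. The same holds for the restricted problem of Theorem~\ref{thm:coarse}.
\end{lemma}
\begin{proof}
Taking $T=0$ and $w_0=0$ gives the first inequality. Scaling $(x,u,w)$ shows that $J_\gamma(\varepsilon)=\varepsilon J_\gamma(1)$ for $\varepsilon>0$. From $x_0=\varepsilon\le1/(2a)$, the disturbance $w_0=1-f(k_0)\varepsilon\in[0,1]$ gives $x_1=1$ for every $\sigma$. The remainder of any policy is then a policy for the initial state $1$. Hence $\varepsilon J_\gamma(1)\ge J_\gamma(1)-\gamma$. Let $\varepsilon\to0$.
\end{proof}

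\begin{lemma}[Rounding adversary]\label{lem:round}
Suppose that $J_\gamma(1)\le J<\infty$, and put $\zeta=J/(\gamma m^2)$. There is a deterministic rule that selects $q_t\in\Z^m$ from $x_0,\dots,x_t$, with $\zeta\|q_t\|_\infty\le ax_t/m$, such that the recursion
\begin{equation}\label{eq:rounded}
x_{t+1}=ax_t+\zeta\sigma^\top q_t,\qquad x_0=1,
\end{equation}
satisfies $\E\sum_{t=0}^mx_t\le3J$ for $\sigma$ uniform on $\Sigma$.
\end{lemma}
\begin{proof}
Take a policy with worst-case payoff at most $2J$. Let $q_t$ be $u_t/\zeta$ rounded entrywise toward zero. The adversary plays $w_t=\sigma^\top(\zeta q_t-u_t)$ for $t<m$, and $w_m=0$. This gives~\eqref{eq:rounded}, keeps the state nonnegative, and has $|w_t|\le m\zeta$. For every $\sigma$, therefore, $\E\sum_{t=0}^mx_t\le2J+\gamma m^2\zeta=3J$. Average over $\sigma$ and fix a seed for which the average is at most $3J$.
\end{proof}

\begin{lemma}\label{lem:tail}
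If $\sigma$ is uniform on $\{\pm1\}^n$, $k\in[-1,1]^n$ and $0<\rho<1$, then
\[
\mathbb P(\sigma^\top k\le-\rho n)\le e^{-n(\ln2-\mathsf H((1-\rho)/2))}\le e^{-n\rho^2/2}.
\]
\end{lemma}
\begin{proof}
For every $s\ge0$, Markov's inequality bounds the probability by $(e^{-s\rho}\cosh s)^n$. The minimum, at $\tanh s=\rho$, is the first bound. The second follows from $\cosh s\le e^{s^2/2}$ at $s=\rho$.
\end{proof}

\section{Proofs of the main results}\label{app:main}
\subsection{Lower bounds in Theorem~\ref{thm:main}}\label{app:lower}
Suppose that $J=J_\gamma(1)$ is finite, and put $Y=\ln(6am^3\gamma)$. We show that
\begin{equation}\label{eq:converse}
c^2m\le2\Psi_m\le Y^2-\ln^2(\gamma/J)+O(Y).
\end{equation}
The first inequality is the definition of $c$. For the second, we turn the rule of Lemma~\ref{lem:round} into a weighing scheme. Ask $q_0,q_1,\dots$ and compute the states~\eqref{eq:rounded} from the answers. Stop at the first $\tau\ge1$ such that
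\[
x_\tau\le x_{\tau-1},\qquad\text{or}\qquad x_\tau>3mJ,\qquad\text{or}\qquad\tau=m .
\]
Then ask the $m$ unit vectors. Queries asked after $\sigma$ is determined cost nothing and can be deleted.

For $1\le t\le\tau$, all patterns in $S_t$ have growth factor $x_t/x_{t-1}$ under the feedback vector $m\zeta q_{t-1}/(ax_{t-1})$. Hence
\begin{equation}\label{eq:gratio}
g(S_t)\le\max\{1,x_t/x_{t-1}\}.
\end{equation}
For $t<\tau$, put $y_t=\ln(2ax_t/\zeta)$. Lemma~\ref{lem:scale} gives $\zeta\le1\le x_t$, so $\ell(q_t)\le y_t$. Moreover,
\[
0\le\ln(\gamma/J)\le y_0<y_1<\dots<y_{\tau-1}\le Y,\qquad y_t-y_{t-1}\le\ln(2a).
\]
By~\eqref{eq:gratio}, the first $\tau$ queries cost at most
\[
y_0\ln a+\sum_{t=1}^{\tau-1}y_t(y_t-y_{t-1})
=y_0\ln a+\frac{y_{\tau-1}^2-y_0^2}2+\frac12\sum_{t=1}^{\tau-1}(y_t-y_{t-1})^2 .
\]
This is at most $\frac12(Y^2-\ln^2(\gamma/J))+O(Y)$.

The unit vectors cost at most $m\ln g(S_\tau)$, because $g$ does not increase when its argument shrinks. There are three cases. If $x_\tau\le x_{\tau-1}$, this cost is zero. The case $x_\tau>3mJ$ has probability at most $1/m$, and so contributes at most $\ln a$ to the mean. In the remaining case $\tau=m$ and all ratios exceed one, so~\eqref{eq:gratio} gives $m\ln g(S_m)\le\ln x_m\le Y$. This proves~\eqref{eq:converse}.

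It follows that $Y\ge c\sqrt m-O(1)$ whenever the value is finite, so $\liminf\ln\gamma_\star/\sqrt m\ge c$. For $\gamma=e^{\lambda\sqrt m}$, inequality~\eqref{eq:converse} gives $\ln^2(\gamma/J)\le(\lambda^2-c^2+o(1))m$. This is the lower bound in (ii). \qed

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
Constants in this subsection may depend on $a,\alpha,\beta,\psi',\mathcal T$, and $m$ is large. Fix $\sigma$ and a disturbance strategy, and set $w_t=0$ for $t>T$. In Steps 1--4 we consider one epoch, conditionally on the past. Let $\xin$ be its initial state, $\xout$ the initial state of the next epoch, and $W$ the sum of $|w_t|$ over its steps.

Each query of $\mathcal T$ has length between $\ln2$ and a constant $\bar\ell$. A tested list has $O(m)$ entries, so a test query has length $\ln O(mQ)\le y_-$. We call a list \emph{correct} if all its reported answers are true.

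\emph{Step 1: the epoch is short.}
Call a round \emph{full} if an unfinished block is left out. In a full round, each of the $M$ batches has length above $y-\bar\ell$. A successful full round thus appends $\Omega(M\sqrt m)$ entries to a record of size $O(m)$. Any other successful round advances every unfinished block, so the number of those rounds is at most the depth of $\mathcal T$. Hence there are $O(\sqrt m/M)$ successful rounds.

Each success raises $y$ by $O(M)$ and each failure lowers it by $M$, so there are also $O(\sqrt m/M)$ failures. The epoch therefore has at most $D$ steps, for a deterministic $D=O(\sqrt m)$.

\emph{Step 2: a good event.}
The vectors $\epsilon^{(j)}\odot\sigma^{(j)}$ are independent and uniform. The costs of $\mathcal T$ at these vectors are bounded and have mean below $n\psi'$. By Hoeffding's inequality, their sum is at most $\psi'm$ except with probability $e^{-\Omega(m)}$.

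A tested list is fixed before its coefficients $h_i$ are drawn. If it is incorrect, each draw satisfies $\sum_ih_i(\sigma^\top q_i-r_i)=0$ with probability at most $1/Q$. Call the epoch \emph{good} if the sum of costs is at most $\psi'm$ and no incorrect list satisfies this equation in all $R$ draws of a test. Then
\begin{equation}\label{eq:bad}
\mathbb P(\text{not good})\le e^{-\Omega(m)}+DQ^{-R}=e^{-\Omega(\sqrt m\ln m)}\le\tfrac12(3a)^{-D}.
\end{equation}

\emph{Step 3: in a good epoch, $y<y_+$ as long as the record is correct.}
A failure decreases $y^2$. A success increases it by
\[
2y\Delta+\Delta^2=2yM\ln G+O(R\sqrt m).
\]
If $G>1$, the round is full, so the selected queries have total length at least $M(y-\bar\ell)$. Every selected block has $g(S^{(j)})\ge G$. Whether or not $G>1$, the increase is therefore at most
\[
2\sum_{j\ \mathrm{selected}}\ell(q^{(j)})\ln g(S^{(j)})+O(R\sqrt m),
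\]
where $q^{(j)}$ is the query of block $j$.

Masks change neither $\ell$ nor $g$. While the record is correct, the terms of these sums are thus distinct terms of the costs in Step~2. Summing over the $O(\sqrt m/M)$ successes gives
\[
y^2\le(\alpha^2+2\psi')m+O(m/R)<y_+^2 .
\]

\emph{Step 4: state bounds in a good epoch.}
Put $K=4m^2(3a)^{M+2R+1}=e^{O(\ln^2m)}$, and note that $K\ge e^M$. For a given round, let $(x,y)$ and $(x',y')$ be the state and level before and after it. Let $\omega$ be its sum of $|w_t|$. We repeatedly use $x_{t+1}\le2ax_t+|w_t|$.

Call the round \emph{loud} if a test query is decoded wrongly or $x_{t+1}>3ax_t$ at some step, and \emph{quiet} otherwise. In a loud round some step has $x_t\le2m^2e^{y_-}|w_t|$, by Lemma~\ref{lem:read} in the first case and by~\eqref{eq:loop} in the second. Hence $x'\le Ke^{y_-}\omega$. In a quiet round of a good epoch, a list passes if and only if it is correct. Every round is of one of three types.

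\begin{itemize}
\item[\textit{(A)}] \emph{The round is loud or starts with an incorrect record.} In the latter case the preceding round was loud, since a quiet round either keeps a correct record correct or stops the epoch. So $x\le Ke^{y_-}W$ in that case. In both cases,
\[
x'\le2K^2e^{y_-}W .
\]
\item[\textit{(B)}] \emph{The round is quiet, starts with a correct record, and fails.} Then a new answer is false. By Lemma~\ref{lem:read} and $y'=y-M$,
\[
x'\le Ke^y\omega\le K^2e^{y'}W .
\]
\item[\textit{(C)}] \emph{The round is quiet, starts with a correct record, and succeeds.} Split $f(k)$ into a sum over blocks. An unpadded block that is not selected contributes at most $\frac nmg(S^{(j)})\le\frac nmG$. There are $O(M\sqrt m)$ other blocks, each contributing at most $2an/m$. By Lemma~\ref{lem:read}, the product of the growth factors in the round is at most
\[
\bigl(G+O(M/\sqrt m)\bigr)^M(2a)^{2R}\le e^\Delta .
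\]
Therefore $x'e^{-y'}\le xe^{-y}+K\omega$.
\end{itemize}
Since $y'\ge y_--M$, types (A) and (B) give $x'e^{-y'}\le2K^3W$. By induction, each round starts with $xe^{-y}\le\xin e^{-y_-}+3K^3W$. Each round also starts with $y\le y_+$. Consequently, every state of a good epoch satisfies
\begin{equation}\label{eq:inside}
x_t\le Ke^{y_+-y_-}\xin+4K^4e^{y_+}W .
\end{equation}

Now consider the last round. If it has type (B), the only possible reason for stopping is $y'<y_-$. Thus $x'\le2K^2e^{y_-}W$ for types (A) and (B). If it has type (C), the record remains correct, and by Step~3 the only possible reason is that all blocks are finished. Then $\hat\sigma=\sigma$, and the closing step has growth factor zero. In all cases,
\begin{equation}\label{eq:out}
\xout\le K^3e^{y_-}W .
\end{equation}

\emph{Step 5: summation over epochs.}
In any epoch, good or not, $x_{t+1}\le3ax_t$ holds before the last round. So all its states, and $\xout$, are at most $(3a)^D\xin+KW$. Combining this with~\eqref{eq:bad}--\eqref{eq:out} and taking expectations gives
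\[
\E\xout\le\tfrac12\E\xin+2K^3e^{y_-}\E W,\qquad
\E\sum_{t\in\mathrm{epoch}}x_t\le2DKe^{y_+-y_-}\E\xin+5DK^4e^{y_+}\E W .
\]
Let $\overline W=\E\sum_{t=0}^T|w_t|$. The first $T+1$ epochs cover the times $0,\dots,T$. By the first inequality, their expected initial states sum to at most $2x_0+4K^3e^{y_-}\overline W$. The second then gives
\[
\E\sum_{t=0}^Tx_t\le4DKe^{y_+-y_-}x_0+13DK^4e^{y_+}\overline W ,
\]
which is the claim. \qed

\subsection{Completion of the proof of Theorem~\ref{thm:main}}\label{app:finish}
\emph{Proof of (i)--(ii).}
Let $\lambda>c$ and $0<\alpha<\sqrt{\lambda^2-c^2}$. Choose $\beta$ with $\sqrt{\alpha^2+c^2}<\beta<\lambda$. For $\gamma=e^{\lambda\sqrt m}$ and large $m$, Proposition~\ref{prop:upper} gives $J_\gamma(1)\le e^{(\lambda-\alpha)\sqrt m}$. Letting $\alpha$ increase to $\sqrt{\lambda^2-c^2}$ gives the upper bound in (ii). Since the value is finite and $\lambda>c$ was arbitrary, the upper bound in (i) follows too. The lower bounds are in Appendix~\ref{app:lower}.

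\emph{Proof of (iii).}
The scheme that asks the unit vectors has $g(S_i)\le\max\{1,a(1-i/n)\}$. Letting $n\to\infty$ gives
\[
\psi(a)\le\ln2\int_{1/a}^1\ln(as)\,ds=\Bigl(\ln a-1+\frac1a\Bigr)\ln2 .
\]
For the lower bound, take any scheme on $n$ signs and $\theta\in(1,a)$. Let $\tau$ be the first index with $g(S_\tau)\le\theta$, and put $\Lambda_\theta=\sum_{i<\tau}\ell(q_i)$. Since $g(S_i)$ is nonincreasing, the cost equals $\int_1^a\Lambda_\theta\,d\theta/\theta$.

The sets $S_\tau$ partition the cube, and $\Lambda_\theta$ is constant on each. A query $q$ has at most $e^{\ell(q)}$ answers, so induction on the tree shows that the numbers $e^{-\Lambda_\theta}$ sum to at most one over the cells. Jensen's inequality then gives $\E\Lambda_\theta\ge\E\ln(2^n/|S_\tau|)$. By~\eqref{eq:g} and Lemma~\ref{lem:tail} with $\rho=1-\theta/a$, the right side is at least $n(\ln2-\mathsf H(\theta/(2a)))$. Integration proves the bound.

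The integrand is positive on $(1,a)$, so $c>0$. The last assertion follows from $\int_0^{1/2}\mathsf H(s)\,ds/s<\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:stable}}\label{app:stable}
Put $d=1-a+m^{-1/2}\le2$. The disturbance $w_t=1-a-\sigma^\top u_t$ holds the state at $1$, so the inputs do not depend on $\sigma$. For uniform $\sigma$ we get $\E|w_t|\le1-a+\E\|u_t\|_2\le d$. The mean payoff is at least $(T+1)(1-\gamma d)$, which proves $\gamma_\star\ge1/d$.

For the upper bound, draw $k_t$ uniformly from $\{\pm1\}^m$ at each even $t$. Set $k_{t+1}=-k_t$ if $x_{t+1}\ge ax_t$, and $k_{t+1}=k_t$ otherwise. Let $\rho=\sigma^\top k_t/m$. If $|w_t|<a|\rho|x_t$, then $f(k_{t+1})=a(1-|\rho|)$. Otherwise $f(k_{t+1})$ exceeds this value by at most $2|\rho|$, and $2|\rho|x_{t+1}\le6|w_t|$. In both cases,
\[
x_{t+2}\le a^2(1+\rho)(1-|\rho|)x_t+7|w_t|+|w_{t+1}| .
\]
The variable $\rho$ is symmetric and independent of $x_t$, with $\E\rho^2=1/m$ and $\E\rho^4\le3/m^2$. H\"older's inequality gives $\E|\rho|\ge1/\sqrt{3m}$. The coefficient of $x_t$ therefore has mean
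\[
a^2(1-\E|\rho|)\le1-\max\{1-a,\ 1/\sqrt{3m}\}\le1-d/3 .
\]
With $\overline W=\E\sum_{t=0}^T|w_t|$, the expected states at even times up to $T$ sum to at most $3(x_0+7\overline W)/d$. Using $x_{t+1}\le2x_t+|w_t|$ for the odd times gives $\E\sum_{t=0}^Tx_t\le(9x_0+65\overline W)/d$. \qed

\subsection{Proof of Theorem~\ref{thm:list}}\label{app:list}
\emph{Proof of (i).}
Use the policy~\eqref{eq:ce}. Let $t$ be even and $\rho=\sigma^\top\hat\sigma_t/m$. Then
\[
f(k_t)f(k_{t+1})\le a^2\bigl((1+\eta)^2-(1-\eta)^2\rho^2\bigr).
\]
This is always at most $a^2(1+\eta)^2$. If $\hat\sigma_t=\sigma$, it is at most $4a^2\eta\le\frac14$. Write $z_t=z_t^{(\sigma)}$, which is the sum of $|w_s|$ over the window. Since $(1+\eta)^H\le2$ and an unpaired factor is at most $2a$,
\begin{equation}\label{eq:window}
x_t\le4a^j(x_{t-j}+z_t),\qquad 0\le j\le\min\{t,H\}.
\end{equation}

For even $t\ge H$, let $E_t$ be the event that every $\sigma'\in\Sigma\setminus\{\sigma\}$ has an index $j\in\{1,\dots,H\}$ with
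\[
|(\sigma'-\sigma)^\top k_{t-j}|\ge\eta a^{j-H}.
\]
Given the past before $\xi_s$ is drawn, $(\sigma'-\sigma)^\top k_s$ has density at most $1/(4\eta)$. Conditioning successively, we find that given the past up to $x_{t-H}$, the event $E_t$ fails with probability at most
\[
N\prod_{j=1}^H\frac{a^{j-H}}2=N2^{-H}a^{-H(H-1)/2}\le2^{-8}a^{-H-2}.
\]
The last step uses $H^2-3H-4\ge(H-4)^2\ge2\ln N/\ln a$.

Suppose that $E_t$ holds and $\hat\sigma_t\ne\sigma$. For the index $j$ belonging to $\hat\sigma_t$,
\[
\frac am\,x_{t-j}\,\eta a^{j-H}\le|(\hat\sigma_t-\sigma)^\top u_{t-j}|\le z_t^{(\hat\sigma_t)}+z_t\le2z_t ,
\]
so~\eqref{eq:window} gives $x_t\le12ma^Hz_t/\eta$. If $E_t$ fails, we use~\eqref{eq:window} with $j=H$ instead. Since $f(k_t)f(k_{t+1})\le4a^2$, these cases together give
\[
\E x_{t+2}\le\frac14\E x_t+\frac1{16}\E x_{t-H}+\frac{48\,m\,a^{H+2}}\eta\sum_{s=t-H}^{t+1}\E|w_s| .
\]
Sum over even $t\ge H$. Bound the even states up to time $H$ by~\eqref{eq:window} with $j=t$, and the odd states by~\eqref{eq:loop}. This yields
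\[
\E\sum_{t=0}^Tx_t\le O(mH^2a^H)\Bigl(x_0+\E\sum_{t=0}^T|w_t|\Bigr).
\]
Finally, $H^2=O(m)$ because $N\le2^m$, and $a^H\le a^{10}\exp\sqrt{2\ln a\ln N}$.

\emph{Proof of (ii).}
Since $\gamma_\star\ge1$, we may assume that $N$ exceeds a threshold depending on $a$. Put $\rho=\sqrt{2/\ln N}$ and $\theta=a(1-\rho)\ge\sqrt a$. Let $\gamma$ have finite value. If $6\gamma\ge\theta^m$, the claimed bound holds for $\gamma$ because $m\ge\log_2N$. So assume $6\gamma<\theta^m$.

By Lemma~\ref{lem:scale}, we may apply Lemma~\ref{lem:round} with $J=\gamma$ and $\zeta=m^{-2}$. At least $N/2$ patterns have $x_t\le6\gamma$ for all $t\le m$. Each of them has a first time $t<m$ with $x_{t+1}<\theta x_t$. Assign to it the history $(x_0,\dots,x_t)$.

We count these histories. Put $Y=\ln(12m^2\gamma)$. We have $\theta^t\le6\gamma$, so $t$ takes at most $e^{Y/\ln\theta}$ values. For $1\le s\le t$, the state $x_s$ lies in $[1,6\gamma\theta^{s-t}]$ and in the coset $ax_{s-1}+m^{-2}\Z$. This leaves at most $e^Y\theta^{s-t}$ choices. The logarithm of the number of histories is therefore at most
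\[
\frac Y{\ln\theta}+\sum_{j\ge0}\max\{0,Y-j\ln\theta\}\le\frac Y{\ln\theta}+Y+\frac{Y^2}{2\ln\theta}\le\frac{(Y+1+\ln\theta)^2}{2\ln\theta}.
\]

A history determines the feedback vector $k=m\zeta q_t/(ax_t)$, and every pattern assigned to it has $\sigma^\top k<-\rho m$. Suppose there are $r$ such patterns. As in the Johnson bound for codes, the Cauchy--Schwarz inequality for $k$ and their sum gives
\[
r^2\rho^2m^2\le m\Bigl(rm+\frac{r^2m}{\ln N}\Bigr),
\]
so $r\le\ln N$. There must then be at least $N/(2\ln N)$ histories. Since $\ln\theta=\ln a-O(1/\sqrt{\ln N})$, we obtain
\[
Y\ge\sqrt{2\ln\theta\,\ln\frac N{2\ln N}}-1-\ln\theta=\sqrt{2\ln a\ln N}-O(1),
\]
which proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:coarse}}\label{app:coarse}
Take $x_0=1$, $w=0$ and $\sigma$ uniform, and fix the seed. Given the history, $\sigma^\top k_t$ takes at most $2mL+1$ values. Over all $\sigma$ and all $t<T$, the policy therefore uses at most
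\[
\sum_{t<T}(2mL+1)^t\le\tfrac12(2mL+1)^T
\]
feedback vectors. Put $\rho=(a-1)/(2a)$, so that $(2mL+1)^T\le e^{\rho^2m/2}$. By Lemma~\ref{lem:tail}, at least half of the patterns have $\sigma^\top k>-\rho m$ for all these vectors. For such patterns, $x_T\ge((1+a)/2)^T$. Averaging over the seed shows that the restricted value is at least $\frac12((1+a)/2)^T$, and Lemma~\ref{lem:scale} completes the proof. \qed

\end{document}
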